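\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,dsfont,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem*{remk}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Products of Self-Similar Copulas and\\ a Cobham Theorem for Measurable Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C_A$ and $C_B$ be self-similar copulas, with $C_A$ not left invertible and $C_B$ not right invertible. Let $p$ be the vector of row sums of $A$ and $q$ the vector of column sums of $B$. We prove that $C_A*C_B$ is totally atomic, and so is not an implicit dependence copula, unless $p$ and $q$ are \emph{commensurable}: every entry of either vector has a power which is a product of entries of the other. For uniform $p$ and $q$ we deduce a necessary and sufficient condition for implicit dependence of the product.

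The proof rests on a theorem of Cobham type that requires no finite automaton. If a measurable function is unchanged by one nontrivial substitution of digit strings in each of two incommensurable expansions, then, up to a null set, it is locally constant off a closed set of dimension less than one. When $p$ is uniform with $k$ entries and $q$ is rational with an entry outside $\Z[1/k]$, we also show that the R\'enyi-type measure $\omega_*$ of the product is less than $1$.
\end{abstract}

\section{Introduction}

Two uniform random variables $X$ and $Y$ are \emph{implicitly dependent} if $f(X)=g(Y)$ almost surely for some measure-preserving maps $f$ and $g$ of $[0,1]$. Their copula is then called an \emph{implicit dependence copula}. The class contains the \emph{factorizable} copulas, which are the products of a left invertible and a right invertible copula; see \cite{YSSS} for a recent account. Sumetkijakan \cite{S} attached two $\sigma$-algebras to each copula and showed that an equation $f(X)=g(Y)$ of this kind exists precisely when they are non-atomic. The same paper shows that the self-similar copula $C_A$ of Fredricks, Nelsen and Rodr\'iguez-Lallena \cite{FNR} is non-atomic whenever the matrix $A$ splits into at least two blocks, and it points to products of implicit dependence copulas as a use for these $\sigma$-algebras.

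The basic question about products is whether implicit dependence is transmitted along a Markov chain $X,Y,Z$. Let $(X,Y)$ and $(Y,Z)$ have the copulas $C_A$ and $C_B$, so that $(X,Z)$ has the copula $C_A*C_B$. The first copula expands $Y$ in digits according to the row sums $p$ of $A$, and the second according to the column sums $q$ of $B$. If $p=q$, the product is again self-similar, and the question reduces to the results of G\'acs and K\"orner \cite{GK} and Witsenhausen \cite{W} on independent pairs of symbols. In general the two expansions are not aligned, and there is no such reduction.

We show that the question has an arithmetic obstruction. Leave aside the cases in which $Y$ is a function of $X$ or of $Z$. If $p$ and $q$ are incommensurable, then $C_A*C_B$ is totally atomic (Theorem \ref{thm:main}). Every random variable that is a function both of $X$ and of $Z$ is then discrete, and its entropy is bounded in terms of $p$ and $q$. This holds however much information each of $X$ and $Z$ shares with $Y$, and no algebraic or Diophantine condition is imposed on the entries. For uniform $p$ and $q$ we obtain a complete criterion (Corollary \ref{cor:uniform}). If $p$ is uniform with $k$ entries and $q$ is rational with an entry outside $\Z[1/k]$, we prove a stable form of the theorem. It implies that the R\'enyi-type measure $\omega_*$ of \cite{RSS}, which is maximal on implicit dependence copulas, is not maximal on the product (Corollary \ref{cor:omega}).

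Behind these results is a statement about functions of one real variable (Theorem \ref{thm:cobham}). Cobham \cite{Co} proved that a sequence computed by finite automata in two multiplicatively independent bases is ultimately periodic. Analogues for real numbers are due to Boigelot and Brusten \cite{BB}, Adamczewski and Bell \cite{AB}, and Charlier, Leroy and Rigo \cite{CLR}. Like the more recent versions \cite{Ko,CS}, they assume that digit strings act on the object in only finitely many ways. We assume only that, in each base, \emph{some two} distinct strings act in the same way, and we allow expansions with arbitrary unequal digit lengths. For incommensurable bases, the function must then be essentially locally constant off a closed set of dimension less than one. Example \ref{ex:cantor} shows that this dimension can be arbitrarily close to one.

Several ingredients have earlier sources. Local periods, produced from nearly equal translations and then glued together, are the tool of Krebs's proof of Cobham's theorem \cite{Kr}. There they come from the finiteness of the automata, and our main work is to produce them without it. The commensurability condition is the one found by Falconer and Marsh \cite{FM} for Lipschitz equivalent Cantor sets. The averaging over dilations in Proposition \ref{prop:lattice} is in the spirit of Alon and Peres \cite{AP}, and Section \ref{sec:renyi} adapts the oversampling argument for wavelet frames \cite[Chapter 3]{Da}.

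Section \ref{sec:background} fixes notation, and Section \ref{sec:sigma} reduces the problem to the intersection of two $\sigma$-algebras. The Cobham theorem is proved in Section \ref{sec:periods} and applied to copulas in Section \ref{sec:atomic}. Section \ref{sec:renyi} treats stability and $\omega_*$.

\section{Background on copulas and digit expansions}\label{sec:background}

We write $\lambda$ for Lebesgue measure, $\mathscr B$ for the Borel sets of $[0,1]$, $|I|$ for the length of an interval and $\norm{\cdot}$ for the $L^2$-norm. Intervals have positive finite length, and $\sigma$-algebras are taken modulo null sets.

If the uniform variables $X,Y$ have the copula $C$, its Markov operator is $T_Ch(x)=E[h(Y)\mid X=x]$. It is positive, preserves constants and integrals, and is a contraction of $L^2$. The transpose and the $*$-product of \cite{DNO} satisfy $T_{C^t}=T_C^*$ and $T_{C*D}=T_CT_D$. Consider all pairs of Borel sets $S,R$ with $T_C\one_S=\one_R$. The sets $S$ that occur form the class $\sigma_C$, and the sets $R$ form $\sigma_C^*$. The copula is \emph{non-atomic} if these classes have no atoms, and \emph{totally atomic} if they are generated by countable partitions.

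\begin{thm}[{\cite[Sections 3 and 4]{S}}]\label{thm:S}
Let $C$ be a copula.
\begin{enumerate}
\item The classes $\sigma_C$ and $\sigma_C^*=\sigma_{C^t}$ are $\sigma$-algebras, and $S\mapsto R$ is a measure-preserving isomorphism between them.
\item $C$ is left invertible if and only if $\sigma_C=\mathscr B$, and right invertible if and only if $\sigma_C^*=\mathscr B$.
\item $C$ is non-atomic if and only if $f(X)=g(Y)$ almost surely for some measure-preserving $f$ and $g$.
\end{enumerate}
\end{thm}

A \emph{base} is a probability vector $p=(p_1,\dots,p_k)$ with positive entries and $k\ge2$. It is \emph{uniform} if all entries equal $1/k$. A base divides a compact interval $I$, from left to right, into closed intervals $I_1,\dots,I_k$ with $|I_i|=p_i|I|$. Iterating, we get a \emph{$p$-cell} $I_w$ for each finite word $w$, where $I_{wi}=(I_w)_i$ and the empty word gives $I$. Put $p_w=|I_w|/|I|$, and let $\varphi_w$ be the increasing affine map of $[0,1]$ onto $[0,1]_w$. The cells containing a point of $[0,1]$ define its digits. Under $\lambda$ these are independent with law $p$.

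\begin{defn}
Two bases are \emph{commensurable} if every entry of either one has a positive integer power which is a product of entries of the other, repetitions being allowed.
\end{defn}

Uniform bases with $k$ and $\ell$ entries are commensurable exactly when $k^a=\ell^b$ for some positive integers $a,b$. We call $p$ \emph{lattice} if all ratios $\log p_i/\log p_{i'}$ are rational. Two standard facts will be used.
\begin{itemize}
\item[(F1)] If $p$ is not lattice, the gaps in the set of numbers $-\log p_w$ tend to zero at infinity. This follows from the density of the orbits of an irrational rotation.
\item[(F2)] If $p$ is lattice, then $p_i=\rho^{e_i}$, where the $e_i$ are positive integers with greatest common divisor $1$. We call $\rho$ the \emph{generator} of $p$. By the renewal theorem \cite[Chapter XIII]{Fe}, the total length of the cells $[0,1]_w$ with $p_w=\rho^n$ tends to $1/\sum_ie_ip_i$ as $n\to\infty$.
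\end{itemize}
Lattice bases with generators $\rho$ and $\nu$ are commensurable if and only if $\log\rho/\log\nu$ is rational.

A \emph{transformation matrix} $A=[a_{ij}]$ is a nonnegative matrix of total sum $1$ without zero rows or columns. All our transformation matrices have at least two rows and two columns. As in \cite{S}, $i$ numbers the columns, $j$ numbers the rows, and $AB=[\sum_ja_{ij}b_{jm}]$. The column sums and the row sums of $A$ are bases. Let $(i_n,j_n)$, $n\ge1$, be independent with law $A$. Let $X$ have the digits $i_n$ in the first base and $Y$ the digits $j_n$ in the second. The copula of $(X,Y)$ is the \emph{self-similar copula} $C_A$, the unique fixed point of the patching map of \cite{FNR}. Clearly $C_A^t=C_{A^t}$.

\section{Associated $\sigma$-algebras of products}\label{sec:sigma}

\begin{lem}\label{lem:product}
For any copulas $C$ and $D$, both $\sigma_{C*D}$ and $\sigma^*_{C*D}$ are isomorphic, as measure algebras, to $\sigma_C\cap\sigma_D^*$.
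\end{lem}
\begin{proof}
Suppose that $T_CT_D\one_S=\one_R$, and put $h=T_D\one_S$. Then $0\le h\le1$ and $\int h^2\ge\norm{T_Ch}^2=\lambda(R)=\int h$. Thus $h$ is the indicator of a set, and this set belongs to $\sigma_C\cap\sigma_D^*$. Conversely, if $T_D\one_S$ is the indicator of a set in $\sigma_C$, then $S\in\sigma_{C*D}$. Now apply Theorem \ref{thm:S}(1) to $D$ and to $C*D$.
\end{proof}

Join column $i$ to row $j$ of $A$ when $a_{ij}>0$. The components of this bipartite graph are the \emph{blocks} of $A$; they are the minimal invariant pairs of \cite{S}. Expand $y\in[0,1]$ in the base $p$ of row sums, and call the block containing its $n$th digit the $n$th \emph{label} of $y$. The next proposition is a form of Witsenhausen's tensorization argument \cite{W}.

\begin{prop}\label{prop:labels}
The $\sigma$-algebra $\sigma_{C_A}$ is generated by the labels. If $P$ is the conditional expectation onto it, there is $\vartheta>0$ such that
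\begin{equation}\label{eq:gap}
\vartheta\norm{h-Ph}^2\le\norm{h}^2-\norm{T_{C_A}h}^2\qquad(h\in L^2).
\end{equation}
In particular, $C_A$ is non-atomic if and only if $A$ has at least two blocks, and it is left invertible if and only if no block contains two rows.
\end{prop}
\begin{proof}
In digit coordinates $T=T_{C_A}$ is the infinite tensor power of the contraction $\tau f(i)=\sum_ja_{ij}f(j)/\sum_ja_{ij}$, defined on $\ell^2(p)$. By the equality case of Jensen's inequality, $\norm{\tau f}=\norm f$ exactly when $f$ is constant on the rows of each block. These functions form the eigenspace of $\tau^*\tau$ for the eigenvalue $1$. The other eigenvalues lie in $[0,1-\vartheta]$ for some $\vartheta>0$.

Choose an orthonormal eigenbasis containing the constant $1$. Finite products of its members, evaluated at distinct digits, form an orthonormal eigenbasis of $T^*T$. The products with eigenvalue $1$ span the $L^2$-functions of the labels, and all others have eigenvalue at most $1-\vartheta$. This gives \eqref{eq:gap} for the conditional expectation onto the labels, and shows that $\norm{Th}=\norm h$ exactly for the functions of the labels. Finally, $T\one_S$ is an indicator if and only if $\norm{T\one_S}^2=\lambda(S)$. The last assertion follows from the independence of the labels and Theorem \ref{thm:S}(2).
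\end{proof}

\section{Lossy functions and local periods}\label{sec:periods}

\begin{defn}
A measurable function $h\colon[0,1]\to\R$ is \emph{lossy in base $p$} if there are distinct words $\alpha,\alpha'$ such that
\begin{equation}\label{eq:lossy}
h\circ\varphi_{w\alpha}=h\circ\varphi_{w\alpha'}\quad\text{a.e., for every word }w.
\end{equation}
\end{defn}

Thus $h$ does not notice the replacement of $\alpha$ by $\alpha'$ at any place in the expansion. Suppose, as in the automatic setting, that there are only finitely many functions $h\circ\varphi_w$. Then two distinct words act identically on this finite set, so $h$ is lossy. The converse fails badly: if a block of $A$ contains two rows, then \emph{every} $\sigma_{C_A}$-measurable function is lossy in the base of row sums.

\begin{lem}\label{lem:equal}
In \eqref{eq:lossy}, the pair $\alpha,\alpha'$ can be replaced by a pair of distinct words, depending only on $\alpha$ and $\alpha'$, whose cells have equal lengths.
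\end{lem}
\begin{proof}
The relation \eqref{eq:lossy} between two words is an equivalence relation compatible with concatenation on both sides. So it holds between $\alpha z\alpha'$ and $\alpha'z\alpha$ for every $z$, and these words have cells of equal length. If neither of $\alpha,\alpha'$ is a prefix of the other, they are distinct for the empty word $z$. If, say, $\alpha'=\alpha u$, take for $z$ a letter other than the first letter of $u$.
\end{proof}

Fix bases $p$ and $q$, and regard their alphabets as disjoint. The letters $w,u,\alpha$ will denote words for $p$, and $v,\beta$ words for $q$. Fix $\alpha\ne\alpha'$ and $\beta\ne\beta'$ with $p_\alpha=p_{\alpha'}$ and $q_\beta=q_{\beta'}$. After ordering each pair, there are $c,d\in(0,1)$ such that
\[I_{\alpha'}=I_\alpha+c|I|\quad\text{and}\quad I_{\beta'}=I_\beta+d|I|\]
for every compact interval $I$. Let $\kappa$ be one third of the smallest entry of $p$ and $q$. In either base,
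\begin{equation}\label{eq:cell}
\text{every interval $V\subseteq I$ contains a cell of $I$ of length at least $\kappa|V|$.}
\end{equation}
Indeed, in a nested sequence of cells containing the midpoint of $V$, take the first of length at most $|V|/3$.

\begin{defn}
A \emph{configuration} is a pair $(I,J)$ of compact intervals whose interiors meet. Its \emph{moves} are the translations
\[x\mapsto x+c|I_w|\ \text{ on }\inte I_{w\alpha},\qquad x\mapsto x+d|J_v|\ \text{ on }\inte J_{v\beta},\]
for all $w$ and $v$, and their inverses. A \emph{chain} is a finite composition of moves. We write $x\sim y$ if $x=y$ or some chain takes $x$ to $y$.

A number $t\in(0,|L|)$ is a \emph{period} of the compact interval $L$ if $x\sim x+t$ whenever both points lie in $L$. For $0<\eps\le1/2$, the interval is \emph{$\eps$-periodic} if it has a period less than $\eps|L|$. It is \emph{flat} if it has arbitrarily small periods. A configuration without $\eps$-periodic intervals is \emph{$\eps$-discrete}.
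\end{defn}

A chain is a translation defined on an open interval. Every $\eps$-periodic interval lies in $I\cup J$, since each of its points is equivalent to another point. Being $\eps$-discrete is preserved by increasing affine maps, and it passes from $(I,J)$ to every configuration $(I_w,J_v)$, which has fewer moves. If $x\sim x+t$ throughout an interval $U$ and $0<|t|<\eps|U|$, then $U$ contains an $\eps$-periodic interval of length at least $|U|/2$.

The $2^M$ cells $J_v$ with $v\in\{\beta,\beta'\}^M$ are distinct translates of one another, and we can pass between them by changing one factor of $v$ at a time. So there is a set $F_M$ of $2^M$ numbers, independent of the configuration, such that for $s\in F_M$,
\begin{equation}\label{eq:copies}
J_{\beta^M}+s|J|\subseteq J\quad\text{and}\quad x\sim x+s|J|\ \text{ for all }x\in\inte J_{\beta^M}.
\end{equation}

Our first aim is to show that $\eps$-discrete configurations exist only for commensurable bases. Configurations are topologized by their four endpoints.

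\begin{lem}\label{lem:open}
If a configuration has an $\eps$-periodic interval, there is $\delta>0$ such that every sufficiently close configuration has an $\eps$-periodic interval of length at least $\delta$.
\end{lem}
\begin{proof}
Let $[a,b]$ have the period $t<\eps(b-a)$. The domains of the chains that translate by $t$ cover $[a,b-t]$. Hence we can cover $[a,b-t]$ by compact intervals $K_1,\dots,K_n$, with $|K_i\cap K_{i+1}|>0$, such that each $K_i$ lies in the domain of one such chain. A chain is specified by a list of words and directions, so it is defined for other configurations too, and it varies continuously with them. In a close configuration we therefore have $x\sim x+t_i$ on $K_i$, with all $t_i$ close to $t$.

If the $t_i$ are all equal, then $[a,b-t+t_1]$ is $\eps$-periodic. Otherwise $t_i\ne t_{i+1}$ for some $i$, and $y\sim y+t_{i+1}-t_i$ on $(K_i\cap K_{i+1})+t_i$. This interval has a fixed length, while $t_{i+1}-t_i$ is as small as we wish. Both cases give the conclusion.
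\end{proof}

Given a configuration, call a compact interval $H$ \emph{adapted} if $x\sim x+c|H_w|$ for all $w$ and all $x\in\inte H_{w\alpha}$. The interval $I$ is adapted, and so are the $p$-cells of an adapted interval. If $H$ is adapted and $x\sim x+s$ on $\inte H$, then $H+s$ is adapted. We say that $H'$ is \emph{$\eta$-close} to $H$ if their corresponding endpoints differ by at most $\eta|H|$.

\begin{lem}\label{lem:separation}
Suppose that $p$ is not lattice. For each $\eps$ there is $\eta_0>0$ such that, in an $\eps$-discrete configuration, $\eta_0$-close adapted intervals are equal.
\end{lem}
\begin{proof}
Choose $\eta_1>0$ with $2\eta_1<\eps(p_\alpha-2\eta_1)$. Let $H,H'$ be adapted, with $H'$ being $\eta_1$-close to $H$. Then $x+c|H|\sim x+c|H'|$ on $\inte H_\alpha\cap\inte H'_\alpha$. This interval has length at least $(p_\alpha-2\eta_1)|H|$, and the two translations differ by at most $2\eta_1|H|$. By discreteness they are equal. Thus
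\begin{equation}\label{eq:lengths}
\text{$\eta_1$-close adapted intervals have equal lengths.}
\end{equation}

By (F1), there are words $u,u'$ with $0<|p_u-p_{u'}|<\eta_1p_u/2$. Prefixing $21$ to $u$ and $12$ to $u'$, we may assume that $\xi_0=\varphi_u(0)-\varphi_{u'}(0)>0$. Let $W$ be the open interval of positive $\xi$ with $|\xi-\xi_0|<\eta_1p_u/2$. For $\xi\in W$ and any $H$, the interval $(H+\xi|H|)_{u'}$ is $\eta_1$-close to $H_u$ and has a different length. By \eqref{eq:lengths}, $H$ and $H+\xi|H|$ are never both adapted.

By (F1) again, there is $\eta_0\in(0,\eta_1]$ such that for every $\eta\in(0,\eta_0]$ some word $w$ satisfies $\eta/p_w\in W$. If $H$ and $H+\eta|H|$ were adapted, so would be their cells $H_w$ and $H_w+(\eta/p_w)|H_w|$, which is impossible. Together with \eqref{eq:lengths}, this proves the lemma.
\end{proof}

\begin{prop}\label{prop:nonlattice}
If one of $p,q$ is not lattice and an $\eps$-discrete configuration exists, then $p$ and $q$ are commensurable.
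\end{prop}
\begin{proof}
By symmetry we may assume that $p$ is not lattice. We first show that there is a finite set $\Xi$ such that
\begin{equation}\label{eq:finite}
|J|/|I|\in\Xi\quad\text{whenever $(I,J)$ is $\eps$-discrete, $J\subseteq I$ and $|J|\ge\kappa|I|$.}
\end{equation}
Normalize $I=[0,1]$ and put $\theta=|J|$. Fix an integer $m\ge1/(\kappa\eta_0)$ and then $M$ with $2^M>m^2$. Put $J^*=J_{\beta^M}$. For each $s\in F_M$, use \eqref{eq:cell} to choose a cell $I_{w(s)}\subseteq J^*+s\theta$ of length at least $\kappa|J^*|$. By \eqref{eq:copies}, the intervals $H_s=I_{w(s)}-s\theta\subseteq J^*$ are adapted.

Divide $J^*$ into $m$ equal parts. There are $s\ne s'$ such that the left endpoints of $H_s$ and $H_{s'}$ lie in a common part, and so do their right endpoints. These intervals are $\eta_0$-close, hence equal by Lemma \ref{lem:separation}. Therefore
\[\theta=\frac{\varphi_{w(s)}(0)-\varphi_{w(s')}(0)}{s-s'}.\]
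Both words satisfy $p_w\ge\kappa^2q_\beta^M$, so they come from a fixed finite set. This proves \eqref{eq:finite}.

Now let $(I,J)$ be any $\eps$-discrete configuration. Choose a cell $I_w\subseteq J$ and a digit $i$. For every $n$, the cell $I_{wi^n}$ contains a cell $J_{v_n}$ of relative length at least $\kappa$. By \eqref{eq:finite}, the quotient $q_{v_n}/p_i^n$ takes some value for infinitely many $n$. Every infinite sequence of vectors of nonnegative integers has a coordinatewise nondecreasing subsequence. So among these indices there are $n<n'$ such that each letter occurs in $v_{n'}$ at least as often as in $v_n$. Then $p_i^{n'-n}=q_{v_{n'}}/q_{v_n}$ is a product of entries of $q$.

For the other direction, choose a cell $J_v\subseteq I$ and a digit $j$. Applying \eqref{eq:cell} twice, we get
\[J_{vj^n}\supseteq I_{w_n}\supseteq J_{vj^nv'_n},\]
with relative lengths at least $\kappa$. Since $q_{v'_n}\ge\kappa^2$, only finitely many words $v'_n$ occur. By \eqref{eq:finite}, $p_{w_n}/q_j^n$ takes finitely many values, and we conclude as before.
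\end{proof}

For lattice bases Lemma \ref{lem:separation} is not available. Instead we let the ratio of the two scales vary. Let $\Omega$ be the compact set of configurations $([0,1],J)$ with $J\subseteq[0,1]$ and $|J|\ge\kappa$.

\begin{prop}\label{prop:lattice}
If $p$ and $q$ are lattice and an $\eps$-discrete configuration exists, then $p$ and $q$ are commensurable.
\end{prop}
\begin{proof}
Let $\rho,\nu$ be the generators, and suppose that $\log\rho/\log\nu$ is irrational. By Lemma \ref{lem:open}, the $\eps$-discrete members of $\Omega$ form a compact set $\Omega_0$. Let $\Theta$ be the compact set of lengths $|J|$ occurring in $\Omega_0$.

i) \emph{$\Theta$ has positive measure.} Take an $\eps$-discrete $(I,J)$ and a cell $I_w\subseteq J$. Each $I_{w1^n}$ contains a $q$-cell of $J$ of relative length $\theta_n\ge\kappa$. Then $\theta_n\in\Theta$ and
\[\log\theta_n\equiv\log(|J|/|I_w|)-ne_1\log\rho\pmod{\log\nu}.\]
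These classes are dense in $\R/(\log\nu)\Z$. So the compact set $\log\Theta$ projects onto this circle, and $\lambda(\Theta)>0$.

ii) \emph{Choice of constants.} Put $\gamma=p_\alpha/(3\sum_ie_ip_i)$. Choose an integer $K>4c/(\eps p_\alpha)$, and then $M$ with $N=2^M>4(K+1)/\gamma^2$. There is a finite family of open intervals such that, for every member of $\Omega$, the cell $J_{\beta^M}$ contains one of them. For $V$ in this family, let $\Theta_V$ be the compact set of lengths $|J|$ of the members of $\Omega_0$ with $V\subseteq J_{\beta^M}$. Fix $V$ with $\lambda(\Theta_V)>0$. By \eqref{eq:copies}, for every $\theta\in\Theta_V$ we have $V+\theta F_M\subseteq[0,1]$, and some member of $\Omega_0$ satisfies
\begin{equation}\label{eq:shift}
x\sim x+\theta s\qquad(x\in V,\ s\in F_M).
\end{equation}

iii) \emph{A second moment estimate.} Let $D_n$ be the union of the middle thirds of the cells $[0,1]_{w\alpha}$ with $p_w=\rho^n$, and put $g_n=\one_{D_n}-\gamma$ on $[0,1]$. By (F2), the integral of $g_n$ over any fixed $p$-cell tends to $0$. Hence $g_n\to0$ weakly in $L^2[0,1]$, and $g_n\otimes g_n\to0$ weakly in $L^2([0,1]^2)$. For $s\ne s'$ the linear map $(x,\theta)\mapsto(x+\theta s,x+\theta s')$ is invertible, so
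\[\int_{\Theta_V}\int_Vg_n(x+\theta s)\,g_n(x+\theta s')\,dx\,d\theta\longrightarrow0.\]
Thus the mean of $\bigl(\sum_{s\in F_M}g_n(x+\theta s)\bigr)^2$ over $V\times\Theta_V$ is at most $N+o(1)$. The sum equals $-N\gamma$ wherever $x+\theta F_M$ misses $D_n$. For every large $n$ there is therefore $\theta\in\Theta_V$ such that the set
\[Y=\{x\in V\colon(x+\theta F_M)\cap D_n=\emptyset\}\]
has measure at most $2|V|/(N\gamma^2)<|V|/(2K+2)$.

iv) \emph{A short period.} Put $b=p_\alpha\rho^n/4$ and $t=c\rho^n$, with $n$ so large that also $Kb<|V|/2$. The sets $Y-jb$, $0\le j\le K$, have total measure less than $|V|/2$. So there is an interval $L=[x,x+Kb]\subseteq V$ such that none of the points $x+jb$ lies in $Y$.

Let $y,y+t\in L$. For some $s\in F_M$ the point $y+\theta s$ is within $b$ of $D_n$. It then lies in the interior of a cell $[0,1]_{w\alpha}$ with $p_w=\rho^n$. In the configuration of \eqref{eq:shift},
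\[y\sim y+\theta s\sim y+\theta s+t\sim y+t.\]
Since $t<\eps Kb$, the interval $L$ is $\eps$-periodic. This contradicts the definition of $\Omega_0$.
\end{proof}

We now show that one sufficiently short period forces arbitrarily short ones. From here on the configuration is $I=J=[0,1]$, unless stated otherwise. If $t$ is a period of $L$, put
\[G(L,t)=\{s\in\R\colon x\sim y\text{ whenever }x,y\in L\text{ and }y-x\in s+t\Z\}.\]
The next lemma plays the role of \cite[Lemma 7]{Kr}.

\begin{lem}\label{lem:glue}
$G(L,t)$ is a group containing $t$, and its elements in $(0,|L|)$ are periods of $L$. It contains $cp_w$ if $I_w\subseteq L$ and $p_{w\alpha}>t$. It contains $dq_v$ if $J_v\subseteq L$ and $q_{v\beta}>t$.
\end{lem}
\begin{proof}
Points of $L$ that are congruent modulo $t$ are equivalent, and $L$ meets every residue class. So the restriction of $\sim$ to $L$ descends to $\R/t\Z$, and $G(L,t)$ consists of the rotations preserving each equivalence class. This gives the first assertion. If $p_{w\alpha}>t$, then $\inte I_{w\alpha}$ meets every residue class, and its points satisfy $x\sim x+cp_w\in I_w\subseteq L$. The same argument applies to $q$.
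\end{proof}

\begin{prop}\label{prop:flat}
If $p$ and $q$ are incommensurable, there is $\eps>0$ such that every $\eps$-periodic interval is flat.
\end{prop}
\begin{proof}
Otherwise there is a sequence of non-flat intervals $L$ with periods $t$ such that $|L|/t\to\infty$. For each of them $G(L,t)$ is not dense, so it equals $\tau\Z$ for a period $\tau\le t$. As $t\in\tau\Z$, we have $G(L,\tau)\subseteq G(L,t)=\tau\Z$.

Choose cells $I_w,J_v\subseteq L$ of length at least $\kappa|L|$. For all digits $i,j$, let $n_i$ and $m_j$ be the largest integers with $p_wp_i^{n_i}p_\alpha>\tau$ and $q_vq_j^{m_j}q_\beta>\tau$. They tend to infinity along the sequence. By Lemma \ref{lem:glue}, the numbers
\[cp_wp_i^{n_i}/\tau\qquad\text{and}\qquad dq_vq_j^{m_j}/\tau\]
are positive integers, and by maximality they are bounded along the sequence. So their pairwise quotients lie in a fixed finite set.

In particular $p_i^{n_i}/p_{i'}^{n_{i'}}$ takes the same value for two different values of $n_i$. Hence $\log p_i/\log p_{i'}$ is rational, and $p$ is lattice. So is $q$. Let $\rho,\nu$ be the generators, and write $p_wp_1^{n_1}=\rho^a$ and $q_vq_1^{m_1}=\nu^b$. Then $a\to\infty$, while $\rho^a/\nu^b$ takes finitely many values. Thus $\log\rho/\log\nu$ is rational, contrary to the hypothesis.
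\end{proof}

\begin{thm}\label{thm:cobham}
Let $p$ and $q$ be incommensurable bases.
\begin{enumerate}
\item There is $\delta>0$, depending only on $p,q,\alpha,\alpha',\beta,\beta'$, such that every interval $V\subseteq[0,1]$ contains a flat interval of length at least $\delta|V|$.
\item Every function that is lossy in both bases agrees a.e.\ with a locally constant function on an open set whose complement in $[0,1]$ has upper box dimension less than $1$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $\eps$ from Proposition \ref{prop:flat}. By Propositions \ref{prop:nonlattice} and \ref{prop:lattice}, no member of $\Omega$ is $\eps$-discrete. By Lemma \ref{lem:open} and compactness, there is $\delta_0>0$ such that each member has an $\eps$-periodic interval of length at least $\delta_0$, necessarily inside $[0,1]$. Given $V$, choose cells $V\supseteq I_w\supseteq J_v$ with relative lengths at least $\kappa$. The configuration $(I_w,J_v)$ is an affine image of a member of $\Omega$. So $V$ contains an $\eps$-periodic interval of length at least $\kappa\delta_0|V|$, and this interval is flat.

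For the second part, let $h$ be lossy in both bases, and take the words from Lemma \ref{lem:equal}. Replacing $h$ by $\arctan h$, we may assume that it is bounded. Each of the countably many chains preserves $h$ a.e.\ on its domain. So for each period $t$ of an interval $L$, we have $h(x+t)=h(x)$ for a.e.\ $x\in L\cap(L-t)$. If $L$ is flat, the mollifications of $h$ are continuous and have arbitrarily small periods on slightly smaller intervals, so they are constant there. Hence
\begin{equation}\label{eq:constant}
\text{$h$ is a.e.\ constant on every flat interval.}
\end{equation}

Fix an integer $m\ge3/\delta$. Whenever a subinterval of $[0,1]$ is cut into $m$ equal closed parts, one part lies in the interior of a flat interval. Start with $[0,1]$, remove such a part, and repeat in each of the other parts. At step $n$ we remove $(m-1)^{n-1}$ flat intervals of length $m^{-n}$, and $(m-1)^n$ intervals of that length remain. The latter cover the complement of the union of the interiors of all flat intervals. This complement therefore has upper box dimension at most $\log(m-1)/\log m$.
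\end{proof}

\section{Totally atomic products}\label{sec:atomic}

\begin{thm}\label{thm:main}
Let $A$ and $B$ be transformation matrices such that $C_A$ is not left invertible and $C_B$ is not right invertible. Suppose that the row sums $p$ of $A$ and the column sums $q$ of $B$ are incommensurable. Then $C_A*C_B$ is totally atomic. Moreover, there are $s\in(0,1)$ and $K<\infty$, depending only on $p$ and $q$, such that the atoms $Q$ of $\sigma_{C_A*C_B}$ satisfy
\[\sum_Q\lambda(Q)^s\le K.\]
Consequently, if $(X,Z)$ has the distribution function $C_A*C_B$ and $f(X)=g(Z)$ a.s.\ for Borel functions $f,g$, then this common value is discrete and has entropy at most $K/(1-s)$.
\end{thm}
\begin{proof}
Put $\mathscr A=\sigma_{C_A}\cap\sigma^*_{C_B}$. By Proposition \ref{prop:labels}, applied to $A$ and $B^t$, some block of $A$ contains two rows and some block of $B$ contains two columns. Every $\mathscr A$-measurable function satisfies \eqref{eq:lossy} in base $p$ for the first pair of digits, and in base $q$ for the second. Apply Lemma \ref{lem:equal} and Theorem \ref{thm:cobham} to these pairs. Since there are finitely many pairs of digits, $\delta$ and $m$ can be chosen in terms of $p$ and $q$ alone.

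The flat intervals removed in the proof of Theorem \ref{thm:cobham} partition $[0,1]$ up to a null set. By \eqref{eq:constant}, every set in $\mathscr A$ is a union of them. So $\mathscr A$ is generated by a coarser countable partition. For $\log(m-1)/\log m<s<1$, the subadditivity of $x^s$ shows that its atoms satisfy
\[\sum_Q\lambda(Q)^s\le\sum_{n\ge1}(m-1)^{n-1}m^{-ns}=K<\infty.\]
Lemma \ref{lem:product} transfers these statements to the product. Finally, $f(X)=g(Z)$ implies that $g$ is $\sigma_{C_A*C_B}$-measurable, and $-x\log x\le x^s/(1-s)$ on $(0,1]$.
\end{proof}

\begin{remk}
The invertibility hypotheses cannot be dropped. By Lemma \ref{lem:product}, if $C_A$ is left invertible, the product is non-atomic exactly when $C_B$ is. If $C_B$ is right invertible, it is non-atomic exactly when $C_A$ is. Both cases are decided by Proposition \ref{prop:labels}. The same lemma shows that, under the hypotheses of Theorem \ref{thm:main}, $D*C_A*C_B*D'$ is totally atomic for all copulas $D,D'$.
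\end{remk}

Let $A^{\otimes a}$ denote the $a$th Kronecker power of $A$, with its rows and columns in lexicographic order.

\begin{cor}\label{cor:uniform}
Suppose that all row sums of $A$ equal $1/k$, that all column sums of $B$ equal $1/\ell$, that $C_A$ is not left invertible and that $C_B$ is not right invertible. Then $C_A*C_B$ is an implicit dependence copula if and only if there are positive integers $a,b$ such that $k^a=\ell^b$ and $A^{\otimes a}B^{\otimes b}$ has at least two blocks. It suffices to test any one solution of $k^a=\ell^b$. In all other cases the product is totally atomic.
\end{cor}
\begin{proof}
If $k^a=\ell^b$ has no solution, apply Theorem \ref{thm:main}. Otherwise fix one. Grouping digits gives $C_A=C_{A^{\otimes a}}$ and $C_B=C_{B^{\otimes b}}$, and both copulas now expand the middle variable in the uniform base with $k^a$ entries. In the Markov chain $X,Y,Z$ the triples of digits are then independent and identically distributed. Hence $C_A*C_B=C_D$ with $D=k^aA^{\otimes a}B^{\otimes b}$. By Proposition \ref{prop:labels}, $\sigma_{C_D}$ is non-atomic if $D$ has at least two blocks, and trivial otherwise.
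\end{proof}

\begin{exam}\label{ex:FNR}
For $0<r<1/2$, let $C_r$ be the self-similar copula of
\[\begin{bmatrix}r/2&0&r/2\\0&1-2r&0\\r/2&0&r/2\end{bmatrix}.\]
These are the fractal copulas of \cite{FNR}, and each is factorizable by \cite[Example 5]{S}. Both margins equal $(r,1-2r,r)$, and $C_r$ has no one-sided inverse. For fixed $r$, only countably many $r'$ give a commensurable base. So $C_r*C_{r'}$ is totally atomic for all but countably many $r'$. For instance, $C_{1/3}*C_{1/4}$ and $C_{1/3}*C_{1/9}$ are totally atomic.
\end{exam}

A base $p$ and a partition of its digits define a transformation matrix as follows. Put $a_{ij}=p_ip_j/\sum_{l\in P}p_l$ if $i$ and $j$ lie in a common part $P$, and $a_{ij}=0$ otherwise. Both margins are $p$, and the blocks correspond to the parts. The next two examples use matrices of this form.

\begin{exam}\label{ex:cantor}
There can be infinitely many atoms. Let $p$ be uniform with $k\ge4$ entries. Obtain $q$ by replacing the second and third entries by $2t/k$ and $2(1-t)/k$, where $t\in(0,1)$ is transcendental. The bases are incommensurable. In each, let $\{2,3\}$ be one part and let the other parts be singletons.

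A word $w$ avoiding $2$ and $3$ has the same cell in both bases. The interval $[0,1]_{w2}\cup[0,1]_{w3}$ is also the same, and it belongs to $\sigma_{C_A}\cap\sigma_{C_B}^*$. These intervals are the gaps of a Cantor set of dimension $\log(k-2)/\log k$. A function that takes distinct constant values on the gaps is lossy in both bases, and it is not a.e.\ constant near any point of the Cantor set. So the bound $1$ for the dimension in Theorem \ref{thm:cobham} cannot be lowered.
\end{exam}

\begin{exam}
For unequal weights, a non-atomic product does not force the bases to have a common Kronecker power. Take any $p=(p_1,p_2,p_3)$ with the parts $\{1\},\{2,3\}$, and take $q=(p_1^2,p_1p_2,p_1p_3,p_2,p_3)$ with the parts $\{1\},\{2,3\},\{4,5\}$. The $q$-digits arise by parsing the $p$-digits into the words $11,12,13,2,3$, and the two label sequences determine each other. Hence $C_A*C_B$ is non-atomic, although the matrices have sizes $3$ and $5$.
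\end{exam}

\section{A R\'enyi-type measure of the product}\label{sec:renyi}

Total atomicity does not by itself exclude functions that $X$ and $Z$ share approximately. We exclude them under the following hypothesis.
\begin{itemize}
\item[(H)] $C_A$ is not left invertible and $C_B$ is not right invertible. The row sums of $A$ all equal $1/k$. The column sums $q_j$ of $B$ are rational, and at least one lies outside $\Z[1/k]$.
\end{itemize}
Under (H) the two bases are incommensurable. Let $P_1$, $P_2$ and $P$ be the conditional expectations onto $\sigma_{C_A}$, $\sigma_{C_B}^*$ and their intersection.

\begin{thm}\label{thm:stable}
Assume \textup{(H)}. If the measurable functions $h_n$ are uniformly bounded and $\norm{h_n-P_ih_n}\to0$ for $i=1,2$, then $\norm{h_n-Ph_n}\to0$.
\end{thm}
\begin{proof}
We may assume that $Ph_n=0$. A weak limit point of $h_n$ is fixed by $P_1$ and $P_2$ and annihilated by $P$, so $h_n\to0$ weakly. Let $\alpha,\alpha'$ be two digits in a common block of $A$, so that $c\in k^{-1}\Z$. Choose $\beta,\beta'$ as in the proof of Theorem \ref{thm:main}; then $d$ is rational. By Theorem \ref{thm:cobham}, the flat $p$-cells cover $[0,1]$ up to a null set. As the $h_n$ are uniformly bounded, it suffices to prove that $h_n\to0$ in $L^2(L)$ for each flat $p$-cell $L$. Write $|L|=k^{1-m_0}$.

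i) \emph{Test functions.} Let $g\ge0$ be smooth, nonzero and supported in the interior of $[0,1]_\alpha$. Put
\[\psi(x)=g(x)-g(x-c),\qquad W_mf(y)=\int f(y+k^{-m}x)\psi(x)\,dx.\]
If $[y,y+k^{-m}]$ is a $p$-cell, then $W_m(P_1h_n)(y)=0$ by \eqref{eq:lossy}. The Fourier multiplier of $W_m$ is $\Psi(\xi/k^m)$, where
\[\Psi(\zeta)=(1-e^{2\pi ic\zeta})\int g(x)e^{2\pi i\zeta x}\,dx.\]
This is a Schwartz function with an isolated zero at the origin. So there are constants $\gamma,K>0$, depending only on $\psi$ and $k$, such that
\begin{align}
\sum_{m\in\Z}(1+4\pi^2\xi^2k^{-2m})\,|\Psi(\xi/k^m)|^2&\le K&&(\xi\in\R),\label{eq:upper}\\
\sum_{m\ge m_0}|\Psi(\xi/k^m)|^2&\ge\gamma&&(|\xi|\ge k^{m_0}).\label{eq:lower}
\end{align}
For a $C^1$ function $F$ on $U=[y,y+l]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sample}
\norm{F-F(y)}_{L^2(U)}\le l\norm{F'}_{L^2(U)}.
\end{equation}
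Using \eqref{eq:sample} with $l=k^{-m}$, and then \eqref{eq:upper} and Plancherel's theorem, we obtain
\begin{equation}\label{eq:bessel}
\sum_{m\ge m_0}k^{-m}\sum_{y\in k^{-m}\Z}|W_mu(y)|^2\le2K\norm u^2\qquad(u\in L^2(\R)).
\end{equation}
Fix $R\ge1$ with $2K/R^2<\gamma$.

ii) \emph{A period that refines the grids.} By (H), there are a digit $j$ and a prime $r\nmid k$ dividing the denominator of $q_j$. Choose a $q$-cell $J_v\subseteq L$. For large $e$, the denominator of $t_0=dq_vq_j^e$ is divisible by a power of $r$ exceeding $R$. Let $t>0$ generate the group $c|L|\Z+t_0\Z$. Lemma \ref{lem:glue}, applied with a sufficiently small period of the flat interval $L$, shows that $t$ is a period of $L$.

For $m\ge m_0$, write $\Lambda_m=k^{-m}\Z+t\Z=l_m\Z$. The integer $k^{-m}/l_m$ is a multiple of the denominator of $k^mt_0$, so $l_m\le k^{-m}/R$. Since $c|L|\in k^{-m}\Z\cap t\Z$, every class of $\Lambda_m/t\Z$ has a representative $y$ for which $[y,y+k^{-m}]$ is a $p$-cell inside $L$.

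iii) \emph{Periodization.} Each move preserves either $P_1h_n$ or $P_2h_n$, so it changes $h_n$ by $o(1)$ in $L^2$ of its domain. The compact set $L\cap(L-t)$ is covered by the domains of finitely many chains that translate by $t$. Hence $h_n(\cdot+t)-h_n\to0$ in $L^2(L\cap(L-t))$.

Let $f_n$ be the $t$-periodic function that agrees with $h_n$ on the initial segment of $L$ of length $t$. Then $f_n-h_n\to0$ in $L^2(L)$, and $f_n\to0$ weakly in $L^2(\R/t\Z)$. Apply \eqref{eq:bessel} to $u_n=(f_n-P_1h_n)\one_L$. At the representatives chosen in ii), $W_mu_n=W_mf_n$. Therefore
\begin{equation}\label{eq:small}
\sum_{m\ge m_0}k^{-m}\sum_{y\in\Lambda_m/t\Z}|W_mf_n(y)|^2\longrightarrow0.
\end{equation}

iv) \emph{Conclusion.} Take norms in $L^2(\R/t\Z)$. By \eqref{eq:sample} with $l=l_m$, and then by \eqref{eq:small} and \eqref{eq:upper},
\begin{align*}
\sum_{m\ge m_0}\norm{W_mf_n}^2
&\le2\sum_{m\ge m_0}\Bigl(l_m\sum_{y\in\Lambda_m/t\Z}|W_mf_n(y)|^2+l_m^2\norm{(W_mf_n)'}^2\Bigr)\\
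&\le o(1)+\frac{2K}{R^2}\norm{f_n}^2.
\end{align*}
The finitely many Fourier coefficients of $f_n$ with frequency $|\xi|<k^{m_0}$ tend to zero. So by \eqref{eq:lower} the left side is at least $\gamma\norm{f_n}^2-o(1)$. By the choice of $R$, we get $\norm{f_n}\to0$, and hence $h_n\to0$ in $L^2(L)$.
\end{proof}

Let $\norm C_S^2=\iint|\nabla C|^2$, and let $\norm C_*$ be the supremum of $\norm{U*C*V}_S$ over all invertible copulas $U,V$. The measure of dependence of \cite{RSS} is $\omega_*(C)=(3\norm C_*^2-2)^{1/2}$, with values in $[0,1]$.

\begin{cor}\label{cor:omega}
Under \textup{(H)}, $\omega_*(C_A*C_B)<1$.
\end{cor}
\begin{proof}
Suppose that $\norm{D_n}_S\to1$, where $D_n=U_n*C_A*C_B*V_n$. Each of the two partial derivatives contributes at most $1/2$ to $\norm{D_n}_S^2$, and $\partial_1D_n(\cdot,y)=T_{D_n}\one_{[0,y]}$. So the nonnegative functions $y\mapsto y-\norm{T_{D_n}\one_{[0,y]}}^2$ have integrals tending to zero. They are $3$-Lipschitz, so they tend to zero uniformly.

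By Theorem \ref{thm:main} and Lemma \ref{lem:product}, $\sigma_{C_A}\cap\sigma_{C_B}^*$ has an atom $Q$. Put $g_n=T_{V_n}\one_{[0,y_n]}$ and $h_n=T_{C_B}g_n$, where $y_n$ is chosen, by continuity, so that $h_n$ has mean $1/2$ on $Q$. These functions take values in $[0,1]$ and have integral $y_n$. Since Markov operators are contractions,
\[y_n-o(1)\le\norm{T_{C_A}h_n}^2\le\norm{h_n}^2\le\norm{g_n}^2\le y_n.\]
Also
\[2\norm{h_n}^2=2\langle T_{C_B}^*h_n,g_n\rangle\le\norm{T_{C_B}^*h_n}^2+\norm{g_n}^2,\]
so $\norm{T_{C_B}^*h_n}^2\ge\norm{h_n}^2-o(1)$. By \eqref{eq:gap} for $A$ and for $B^t$, we have $\norm{h_n-P_ih_n}\to0$ for $i=1,2$. Theorem \ref{thm:stable} now gives $h_n\to1/2$ in $L^2(Q)$. This is impossible, because $\int h_n(1-h_n)\,d\lambda=y_n-\norm{h_n}^2\to0$.
\end{proof}

\begin{exam}
The factorizable copulas $C_{1/3}$ and $C_{1/4}$ of Example \ref{ex:FNR} satisfy (H) with $k=3$ and $q=(1/4,1/2,1/4)$. Hence $\omega_*(C_{1/3}*C_{1/4})<1$.
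\end{exam}

\begin{remk}
Two questions are not settled here. We do not classify the non-atomic products when $p$ and $q$ are commensurable but not both uniform. Nor do we know whether Corollary \ref{cor:omega} holds under the hypotheses of Theorem \ref{thm:main} alone; the uniform bases with $6$ and $12$ entries are not covered by (H).
\end{remk}

\end{document}
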